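\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\title{Single-Pass Submodular Maximization over Matroids in $n/c$ Queries:\\ The Optimal Ratios Are Asymptotically $1/c$ and $2/\sqrt c$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study monotone submodular maximization over a stream of $n$ elements with about $n/c$ value queries. For a cardinality constraint, Kuhnle obtained ratio $1/(4c)-\eps$ with $\lceil n/c\rceil+c$ queries, by a method that does not apply to matroids. We determine the optimal ratio up to a factor $1+o(1)$ as $c\to\infty$, and attain it in one pass over any matroid. A deterministic algorithm has ratio $(1-o(1))/c$, and a randomized algorithm has expected ratio $(2-o(1))/\sqrt c$. On a matroid of rank $k$, both make $n/c+O_c(k\log 2k)$ queries and store $O_c(k\log 2k)$ elements. For a cardinality constraint, the deterministic ratio is attained within the original budget $\lceil n/c\rceil+c$, for all $n$ and $k$. In the worst case neither leading constant can be improved, even with unlimited passes and memory.
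\end{abstract}

\section{Introduction}\label{sec:intro}

\begin{table}[t]
\caption{Single-pass algorithms with few value queries. The last two rows bound all algorithms, streaming or not. Each $o(1)$ refers to $c\to\infty$.}\label{table:cmp}
\begin{center}\footnotesize
\begin{tabular}{lllll}\toprule
Reference & Constraint & Type & Ratio & Queries\\\midrule
\textsc{QuickStream} \citep{Kuhnle} & cardinality & det. & $1/(4c)-\eps$ & $\lceil n/c\rceil+c$\\
\quad as $k\to\infty$ & cardinality & det. & $(1-1/\ee)/(c+1)$ & $\lceil n/c\rceil$\\
\citep{HMM} & cardinality & det. & $1/2-\eps$ & $O_\eps(n)$\\
\citep{DFLNZ,BDKP} & matroid & det. & $1/4$ & $n$\\\midrule
Theorem \ref{thm:det} & matroid & det. & $(1-2\eps)/(1+\sqrt c)^2$ & $(1+\eps)n/c+O_{c,\eps}(k\log 2k)$\\
Theorem \ref{thm:rand} & matroid & rand. & $(2-o(1))/\sqrt c$ & $n/c+O_c(k\log 2k)$\\
Theorem \ref{thm:card} & cardinality & det. & $(1-o(1))/c$ & $\lceil n/c\rceil+c$\\\midrule
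Theorem \ref{thm:lower}(a) & cardinality & det. & $\le\max\{k,q+2\}/n$ & $q$\\
Theorem \ref{thm:lower}(b) & $k=1$ & rand. & $\le 2\sqrt{q/n}+1/n$ & $q$\\\bottomrule
\end{tabular}
\end{center}
\end{table}

Let $\mathcal U$ be a set of $n$ elements, let $f:2^{\mathcal U}\to\mathbb R_{\ge0}$, and write $f(X\mid S)=f(S\cup X)-f(S)$. The function is \emph{monotone} if these gains are nonnegative, and \emph{submodular} if $f(e\mid S)\ge f(e\mid T)$ whenever $S\subseteq T$ and $e\notin T$. Such functions model coverage, influence and the quality of summaries. We consider maximizing a monotone submodular function over the independent sets of a matroid of rank $k\ge1$ (SMMC). The special case of the cardinality constraint $|S|\le k$ is called SMCC. The optimal value is denoted $\opt$.

The function is given by a value oracle and the matroid by an independence oracle. A \emph{query} means a value query unless stated otherwise. A single-pass algorithm receives the elements in an arbitrary fixed order and may query any set of stored elements. Its memory is the number of elements and numbers that it stores.

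When $f$ is expensive, even one query per element may be too many. The main theorem of \citet{Kuhnle} gives, for each integer $c\ge1$, a deterministic single-pass algorithm for SMCC with $\lceil n/c\rceil+c$ queries and ratio $1/(4c)-\eps$. The ratio tends to $(1-1/\ee)/(c+1)$ as $k\to\infty$. That algorithm merges every $c$ consecutive elements into one. As \citet{BDKP} point out, merging fails for matroids. We ask what the best ratio is at this budget, and whether it can be reached over matroids.

\paragraph{Contributions}
We answer both questions up to a factor that tends to $1$ as $c$ grows.
\begin{itemize}
\item We give a single-pass algorithm, \textsc{PoolSwap} (Section \ref{sec:ps}), for arbitrary matroids. Its deterministic version replaces the factor $4c$ by $(1+\sqrt c)^2=c+2\sqrt c+1$.
\begin{theorem}\label{thm:det}
Let $c\ge1$ be an integer, $0<\eps\le1/2$, and $K=(k\sqrt c+1/\eps)\log(2c)\log(ck/\eps)$. SMMC has a deterministic single-pass algorithm with ratio $(1-2\eps)/(1+\sqrt c)^2$, at most $(1+\eps)n/c+O(K)$ queries, and memory $O(cK/\eps)$. For fixed $c$ and $\eps$, it makes $O(n\log 2k)$ independence queries.
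\end{theorem}
With $c+1$ in place of $c$ and $\eps\le1/c$, the leading term of the query bound is at most $n/c$. For small $\eps$ the ratio then still exceeds $1/(4c)$, for every $c\ge2$.

\item Randomization changes the order of the ratio (Section \ref{sec:rand}).
\begin{theorem}\label{thm:rand}
For every sufficiently large integer $c$, SMMC has a randomized single-pass algorithm with expected ratio $(2-O(c^{-1/12}))/\sqrt c$. On every run, it makes at most $n/c+c^{O(1)}k\log 2k$ queries and uses memory $c^{O(1)}k\log 2k$.
\end{theorem}

\item For SMCC, the query budget of \citep{Kuhnle} is met exactly, however large $k$ is (Section \ref{sec:card}).
\begin{theorem}\label{thm:card}
Let $c\ge1$ be an integer and $0<\eps\le1/2$. SMCC has a deterministic single-pass algorithm with at most $\lceil n/c\rceil+c$ queries whose ratio, for all $n$ and $k$, is at least
\[
\frac1c\cdot\max\left\{1-O(c^{-1/6}),\ \frac{1-\eps}{\bigl(1+\min\{c,k\}^{-1/2}\bigr)^2}\right\}.
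\]
As $k\to\infty$, its guarantee tends to $\max_{\alpha>0}(1-\ee^{-\alpha})/(1+c\alpha)$, which exceeds $(1-1/\ee)/(c+1)$. For fixed $c$ and $\eps$, it uses time $O(n)$ and memory $O(k\log 2k)$.
\end{theorem}
As in \citep{Kuhnle}, the time bound charges one unit per query.

\item The leading constants $1$ and $2$ are optimal (Section \ref{sec:lower}). Thus, for matroids with $k\log 2k=o(n)$ and a budget of $n/c+o(n)$ queries, the best worst-case ratio is $(1+o(1))/c$ for deterministic algorithms and $(2+o(1))/\sqrt c$ for randomized ones. This is true with or without the restriction to one pass.
\end{itemize}
Table \ref{table:cmp} compares these guarantees with earlier ones. The improvements concern $c\ge2$; we claim no new ratio for $c=1$.

\subsection{Related Work}

\paragraph{Single-Pass Streaming Algorithms}
For SMCC, ratio $1/2-\eps$ is achievable \citep{BMKK}, and $1/2$ cannot be exceeded by a constant with small memory \citep{FNSZ}. \citet{HMM} recently obtained $1/2-\eps$ deterministically with $O_\eps(1)$ queries per element, even for a knapsack constraint. For SMMC, \citet{CK} obtained $1/4$ with $2n$ queries by a swapping rule; see also \citet{CGQ}. The number of queries was lowered to $n$ by \citet{DFLNZ} and \citet{BDKP}. \citet{FLNSZ} raised the ratio to $\max_\alpha(1-\ee^{-\alpha})/(1+\alpha)\approx0.3178$, which is optimal for nearly linear memory \citep{HMM}. This constant, the limit in Theorem \ref{thm:card} at $c=1$, appeared earlier in the online algorithms of \citet{Chan}. All of these algorithms query the arriving elements individually.

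\paragraph{Fewer Queries than Elements}
The closest work is \citep{Kuhnle}, described above. A second way to save queries is to subsample the stream, as done by \citet{FKK}. Sampling at rate $1/c$ cannot give an expected ratio above $1/c$, since all the value may lie in one element. We know of no earlier deterministic constant-factor algorithm for general matroids that queries at a rate below one per element.

\paragraph{Lower Bounds}
A constant ratio for SMCC requires $\Omega(n/k)$ queries \citep{Kuhnle,LFKK}, and \citet{PR} strengthened this to $\tilde\Omega(n)$. Our bound for randomized algorithms uses the hard instance of \citep{Kuhnle} with its parameter optimized; the new part is an algorithm that matches it. Our bound for deterministic algorithms is a standard extreme-point argument.

\section{The \textsc{PoolSwap} Algorithm}\label{sec:ps}

Throughout the paper, loops of the matroid are dropped on arrival. We also reset $f(\emptyset)$ to $0$, which preserves monotonicity, submodularity and $\opt$. Note that $f$ is subadditive.

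Like the algorithm of \citet{CK}, \textsc{PoolSwap} keeps an independent set $S$. Each $a\in S$ has a weight $w(a)>0$, its gain at the time it was accepted. Let $S_t=\{a\in S:w(a)\ge t\}$. The \emph{price} of an element $e$ is
\[
p(e)=\max\{t>0: e\in\spn(S_t)\},
\]
or $0$ if $e\notin\spn(S)$. If $S+e$ contains a circuit, then $p(e)$ is the least weight of an element of $S$ on that circuit.

The swapping rule compares the gain of an element with its price, and prices can be computed without value queries. So we buffer a batch of elements, collect elements of nearly equal price into a \emph{pool}, and test the whole pool against one threshold, in the manner of group testing \citep{Dorfman}. Either the pool is discarded at small cost, or one of its elements is accepted at larger cost. One query to the whole batch limits the range of relevant weights, and this makes acceptances rare.

\paragraph{Tests}
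A \emph{test of size $b$} receives a pool $P$ with $1\le|P|\le b$ and an oracle for a monotone submodular function $g$ on $P$ with $g(\emptyset)=0$. An element $e$ is \emph{heavy} if $g(e)>1$, and \emph{light} otherwise. The test returns a heavy element or the symbol $\bot$. It has \emph{loss} $d\ge1$ if, for all $P$, $g$ and $o\in P$,
\begin{equation}\label{eq:loss}
g(o)\Pr[\bot]\ \le\ d\,\bigl(\Pr[\bot]+g(o)\Pr[o]\bigr),
\end{equation}
where $\Pr[x]$ is the probability that $x$ is returned. For a deterministic test, this says that $\bot$ is returned only if $g(o)\le d$ for all $o\in P$. A pool is \emph{full} if $|P|=b$. The test has \emph{costs} $(q_0,q_1)$, where $q_1\ge1$, if it always makes at most $q_1$ queries, and makes at most $q_0$ when it returns $\bot$ on a full pool.

Alg.~\ref{alg:ps} gives the pseudocode. The value $f(S)$ is stored, so a query to $g$ costs one query to $f$. Each call of the test uses fresh randomness. An iteration of the outer \textbf{while} loop is called a \emph{round}.

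\begin{algorithm}[t]
\caption{A single-pass algorithm for SMMC, given a test of size $b$ and loss $d$.}\label{alg:ps}
\begin{algorithmic}[1]
\Procedure{PoolSwap}{$f,k,N,\eps$}
\State $S\gets\emptyset$, $V\gets0$, $\lambda\gets1/\sqrt d$, $\Gamma\gets dkN/\eps$
\For{each batch $X$ of $N$ consecutive elements (the last may be shorter)}
\State $V\gets\max\{V,f(X)\}$, $\theta\gets V/\Gamma$
\State \textbf{if} $V=0$ \textbf{then} $X\gets\emptyset$\label{line:zero}
\While{$X\ne\emptyset$}
\While{$F=\{e\in X:(1+\lambda)p(e)\le\theta\}$ is nonempty}
\State $P\gets$ any $\min\{b,|F|\}$ elements of $F$
\State run the test on $P$ with $g(\cdot)=f(\cdot\mid S)/\theta$
\If{it returns an element $e$}\Comment{accept $e$}
\State $w(e)\gets f(e\mid S)$, $S\gets S+e$, $X\gets X-e$
\State if $S$ contains a circuit, evict an element of least weight on it
\Else
\State $X\gets X\setminus P$\Comment{discard $P$}
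\EndIf
\EndWhile
\State $\theta\gets(1+\eps)\theta$
\EndWhile
\EndFor
\State \textbf{return} $S$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ps}
Suppose the test has size $b$, loss $d$ and costs $(q_0,q_1)$. Let $0<\eps\le1/2$ and
\[
K=q_1(k\sqrt d+1/\eps)\log(bdkq_1/\eps).
\]
For a suitable $N=\Theta(bK/\eps)$, \textsc{PoolSwap} returns an independent set $S$ with
\[
\E f(S)\ge\frac{1-2\eps}{(1+\sqrt d)^2}\,\opt .
\]
On every run it makes at most $(q_0+\eps)n/b+O(K)$ queries and uses memory $O(bK/\eps)$.
\end{theorem}

\begin{proof}
Let $A$ be the set of all elements ever accepted. An accepted element is heavy and lies in $F$, so at its acceptance
\begin{equation}\label{eq:accept}
w(e)>\theta\ge(1+\lambda)p(e).
\end{equation}
In particular, if $e$ closes a circuit, then the evicted element is not $e$, and its weight is $p(e)$. The first two lemmas are the usual analysis of swapping \citep{CK,CGQ}, stated in terms of prices.

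\begin{lemma}\label{lem:price}
No price ever decreases. At all times, $\sum_{o\in O}p(o)\le w(S)$ for every independent set $O$.
\end{lemma}
\begin{proof}
It suffices for the first claim that $\spn(S_t)$ never shrinks. Suppose $e$ evicts $a$. If $t>w(a)$, then $S_t$ loses no element. If $t\le w(a)$, then the other elements of the circuit all lie in the new $S_t$, and they span $a$.

For the second claim, $\{o\in O:p(o)\ge t\}$ is an independent subset of $\spn(S_t)$, so it has at most $|S_t|$ elements. Integrate over $t>0$.
\end{proof}

\begin{lemma}\label{lem:weights}
At termination, $f(S)\ge w(S)$ and $f(A)\le(1+1/\lambda)w(S)$.
\end{lemma}
\begin{proof}
For $e\in A$, let $A_{<e}$ be the set of elements accepted before $e$. Evicted elements never return. Hence the solution held just before $e$ was accepted lies between $S\cap A_{<e}$ and $A_{<e}$, where $S$ is the final solution. By submodularity,
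\[
f(e\mid A_{<e})\le w(e)\le f(e\mid S\cap A_{<e}).
\]
Summing over $A$ and over $S$ gives $f(A)\le w(A)$ and $w(S)\le f(S)$. By \eqref{eq:accept}, a swap that evicts $a$ raises the total weight by at least $\lambda w(a)$. Thus $\lambda w(A\setminus S)\le w(S)$.
\end{proof}

Next we account for the optimal elements that were discarded.

\begin{lemma}\label{lem:discard}
Let $O$ be a fixed optimal solution. At termination,
\[
\E\sum_{o\in O}f(o\mid A)\le\eps\,\opt+(1+\eps)(1+\lambda)\,d\;\E w(S).
\]
\end{lemma}
\begin{proof}
For $o\in O$ define two random variables as follows.
\begin{itemize}
\item If $o$ is discarded in a pool, let $r(o)=f(o\mid S)$ and $y(o)=\theta$, both taken at that moment.
\item If $o$ is accepted, let $r(o)=0$ and $y(o)=w(o)$.
\item If $o$ is dropped on line \ref{line:zero}, then $f(o)=0$; let $r(o)=y(o)=0$.
\end{itemize}
In every case $f(o\mid A)\le r(o)$.

Condition on the history before a call whose pool contains $o$. The expected contribution of this call to $r(o)$ is $\theta g(o)\Pr[\bot]$. Its expected contribution to $y(o)$ is $\theta\Pr[\bot]+\theta g(o)\Pr[o]$. There are at most $n$ calls, since each removes an element. Applying \eqref{eq:loss} and summing over the calls gives $\E r(o)\le d\,\E y(o)$.

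We claim that, for the final values of $V$ and $p$,
\[
y(o)\le V/\Gamma+(1+\eps)(1+\lambda)p(o).
\]
If $o$ is accepted, its price becomes $w(o)$. If it is discarded in the first round of its batch, then $\theta\le V/\Gamma$. If it is discarded in a later round, then it lay outside $F$ at the end of the previous round, when $(1+\lambda)p(o)>\theta/(1+\eps)$. Prices never decrease, so the claim follows.

Every singleton is feasible, so $V\le N\cdot\opt$ by subadditivity. Hence $dkV/\Gamma\le\eps\,\opt$. Sum over $O$ and apply Lemma \ref{lem:price}.
\end{proof}

Since $\opt\le f(A)+\sum_{o\in O}f(o\mid A)$, Lemmas \ref{lem:weights} and \ref{lem:discard} give
\[
(1-\eps)\opt\le(1+\eps)\bigl(1+1/\lambda+d+d\lambda\bigr)\E f(S)=(1+\eps)(1+\sqrt d)^2\,\E f(S).
\]
This proves the ratio. It remains to count queries.

\begin{lemma}\label{lem:count}
Each batch has $O(k\sqrt d\log\Gamma)$ acceptances and $O(\eps^{-1}\log\Gamma)$ rounds.
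\end{lemma}
\begin{proof}
Keep $S$ in $k$ slots. A new element takes the slot of the element it evicts, or a free slot if it evicts none. The weights accepted in one batch lie in $(V/\Gamma,V]$. By \eqref{eq:accept}, successive weights in a slot grow by a factor greater than $1+\lambda$. So each slot receives at most $1+\log_{1+\lambda}\Gamma$ elements of the batch.

All prices are at most $V$, and $\lambda\le1$. Hence a round with $\theta\ge2V$ empties $X$.
\end{proof}

At most $n/b$ full pools are discarded, at a total cost of at most $q_0n/b$. Every other call either accepts an element, or discards all of $F$ and so ends a round. Outside the test we need one query per batch, and two per acceptance to update $w$ and $f(S)$. By Lemma \ref{lem:count}, the total is at most
\[
q_0n/b+\lceil n/N\rceil R,\qquad R=O\bigl(q_1(k\sqrt d+1/\eps)\log\Gamma\bigr).
\]
Take $N=\lceil CbK/\eps\rceil$ with $C\ge2$. Then $\log\Gamma=O(\log C+\log(bdkq_1/\eps))$, so $R=O(K\log C)$. For a large enough absolute constant $C$ we get $R\le CK\le\eps N/b$, and the query bound follows. The algorithm stores only $X$, $S$, the weights and the workspace of the test, which is $O(b)$ for every test in this paper.
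\end{proof}

\subsection{A Deterministic Test}

\begin{proof}[Proof of Theorem \ref{thm:det}]
Let $b=c$. Query $g(P)$, and return $\bot$ if $g(P)\le|P|$. In that case $g(o)\le c$ for all $o\in P$, so the loss is $c$.

Otherwise, split $P$ into nearly equal parts $P_1,P_2$ and query $g(P_1)$. If $g(P_1)\le|P_1|$, then $g(P_2)>|P_2|$ by subadditivity. Continue with a part whose value exceeds its size until one element remains. That element is heavy; return it. The costs are $(1,\,1+\lceil\log_2c\rceil)$, and Theorem \ref{thm:ps} gives the ratio, the query bound and the memory.

For the independence queries, an element $e\in X$ lies in $F$ exactly when $\{a\in S:(1+\lambda)w(a)>\theta\}+e$ is independent. An element outside $F$ stays outside for the rest of the round. So it suffices to scan $X$ once per round, and to recheck the current pool after each acceptance. The element to evict is the last one in the shortest prefix of $S$, ordered by decreasing weight, that spans $e$; binary search finds it. The total is $O(n(\eps^{-1}\log\Gamma+c+\log2k))$.
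\end{proof}

\subsection{Lower Bounds on Query Complexity}\label{sec:lower}

The following bounds hold regardless of passes, memory and running time.

\begin{theorem}\label{thm:lower}
Consider an algorithm for SMCC that makes at most $q\ge1$ queries on every run.
\begin{enumerate}
\item[(a)] If it is deterministic, its ratio is at most $\max\{k,q+2\}/n$, even for additive functions.
\item[(b)] If it is randomized and $k=1$, its expected ratio is at most $2\sqrt{q/n}+1/n$.
\end{enumerate}
\end{theorem}

Part (b) extends to matroids of any rank $k$, with $n-k+1$ in place of $n$: add $k-1$ elements that lie in no circuit and contribute no value.

\begin{proof}
(a) Run the algorithm on $f(X)=|X|$. Let $\mathcal Q$ consist of the queried sets, the output, and $\mathcal U$. The polytope
\[
\{x\in\mathbb R^{\mathcal U}_{\ge0}: x(Q)=|Q|\text{ for all }Q\in\mathcal Q\}
\]
is nonempty and is defined by at most $q+2$ equations. So it has a vertex $x$ with at most $q+2$ nonzero coordinates. On the additive function $x$ the algorithm repeats the same run, and its output has value at most $k$. The coordinates of $x$ sum to $n$, so $\opt\ge n\min\{1,k/(q+2)\}$.

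(b) We use the functions from \citep{Kuhnle}. Let $m=\lceil\sqrt{n/q}\,\rceil$ and $f(X)=\min\{|X|,m\}$. For $a\in\mathcal U$, let $f_a(X)=m$ if $a\in X$, and $f_a(X)=f(X)$ otherwise. These are truncated additive functions, hence monotone and submodular. They differ only on sets of size less than $m$ that contain $a$.

Fix the random choices and run the algorithm on $f$. The queried sets of size less than $m$, together with the output, cover at most $q(m-1)+1$ elements. If $a$ is not covered, the run on $f_a$ is the same and yields value at most $1$, while $\opt=m$. For uniformly random $a$, the expected ratio is therefore at most
\[
\frac1m+\frac{q(m-1)+1}{n}\le2\sqrt{q/n}+\frac1n.\qedhere
\]
\end{proof}

\section{Randomized Tests to Boost the Ratio to $(2-o(1))/\sqrt c$}\label{sec:rand}

In this section, a pool that is not full is queried element by element, and a heavy element is returned if one exists. This satisfies \eqref{eq:loss}, so we describe the tests only for full pools. Note also that \eqref{eq:loss} is trivial when $g(o)\le d$.

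\paragraph{A Simple Test}
The right order of magnitude is easy to reach with explicit constants. Let $d\ge1$ be an integer and $b=d(d+1)$. Query a uniformly random $d$-subset $G\subseteq P$. If $g(G)\le d$, return $\bot$. Otherwise query each member of $G$ and return one of largest value, which is heavy.

Let $Z=\{e\in P:g(e)>d\}$ and $o\in Z$. The answer $\bot$ requires $G\cap Z=\emptyset$, and $o$ is returned whenever $G\cap Z=\{o\}$. Since $\binom{b-|Z|}{d}\le d\binom{b-|Z|}{d-1}$, we have $\Pr[\bot]\le d\Pr[o]$. So the loss is $d$, with $q_0=1$. For example, $d=9$ gives expected ratio about $1/16$ with about $n/90$ queries. At that budget, and for $k=o(n)$, a deterministic algorithm cannot exceed about $1/90$.

\paragraph{The Calibrated Test}
To reach the constant $2$, we aim to catch an element of value $m$ with probability about $m/c$. This suffices for \eqref{eq:loss}, because $1/m+m/c\ge2/\sqrt c$. The group sizes that achieve it depend on $g$. Consider the concave curve that gives the typical value of a random group as a function of its size. An element stands out in a group of size slightly below $j$ once its value is sufficiently above the intercept of the tangent to this curve at $j$. The test estimates the curve from one random chain, and divides its queries among the group sizes in proportion to the curvature.

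Let $c$ be a sufficiently large integer, and set
\[
\eta=c^{-1/12},\qquad b=c^{12},\qquad L=\lceil\sqrt c/\eta\rceil,\qquad D=c^{1/3},\qquad \Delta=5D/\eta=5\eta\sqrt c .
\]
The test has four steps.
\begin{enumerate}
\item \emph{Sample.} Query $c^{10}$ independent, uniformly random elements of $P$. If any is heavy, return the first heavy one.

\item \emph{Calibrate.} Draw a uniformly random sequence of distinct elements $e_1,\dots,e_L$, called the \emph{chain}. Query $u_j=g(\{e_1,\dots,e_j\})$ for each $j$, and let $u_0=0$. If some $u_j-u_{j-1}>1$, return $\bot$. Otherwise let $H$ be the least concave majorant of $j\mapsto u_j$ on $\{0,\dots,L\}$, with slopes $\sigma_j=H(j)-H(j-1)$. Put
\[
\mu_j=\sigma_j-\sigma_{j+1}\quad(1\le j<L),\qquad \mu_L=2\eta,\qquad I_j=\sum_{i=1}^j i\mu_i\quad(0\le j\le L).
\]

\item \emph{Group.} Independently give each element of $P$ label $j\in\{1,\dots,L\}$ with probability $j\mu_j/c$, and no label with the remaining probability. Order the elements of label $j$ uniformly at random and cut them into groups of size $x_j=\lceil(1-\eta)j\rceil$, leaving fewer than $x_j$ over. If there are more than $(1+5\eta)b/c$ groups in all, return $\bot$.

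\item \emph{Inspect.} Query every group $G$, and call it \emph{suspicious} if $g(G)>H(|G|)+2D$. If more than $c^3$ groups are suspicious, return $\bot$. Otherwise query each leftover element and each member of a suspicious group. An element $e\in P$ is \emph{exposed} if it has a label $j$ and $g(e)\ge I_{j-1}+\Delta$. If one of the elements just queried is exposed, return such an element. Otherwise return $\bot$.
\end{enumerate}

The slopes of $H$ are averages of increments $u_j-u_{j-1}$, so $1\ge\sigma_1\ge\dots\ge\sigma_L\ge0$. Therefore
\begin{equation}\label{eq:mu}
\mu_j\ge0,\qquad \sum_j\mu_j\le1+2\eta,\qquad 2\sqrt c\le I_L\le(1+2\eta)L\le c.
\end{equation}
In particular, the label probabilities are valid. Summation by parts gives $I_{j-1}=H(j)-j\sigma_j$. By concavity,
\begin{equation}\label{eq:tangent}
H(x)\le I_{j-1}+\sigma_jx\quad\text{for }0\le x\le L,\text{ with equality at }x=j.
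\end{equation}
Exposed elements are heavy, since $\Delta>1$.

\begin{theorem}\label{thm:test}
For all sufficiently large $c$, the calibrated test has loss $d=\sqrt c/(2-5\eta)$ and costs $\bigl((1+6\eta)b/c,\ b\bigr)$.
\end{theorem}

\begin{proof}
On a full pool, the number of queries is at most
\[
c^{10}+L+(1+5\eta)c^{11}+L^2+c^3L\le(1+6\eta)b/c.
\]
On any other pool it is less than $b$.

For the loss, fix $o\in P$ with $m=g(o)>d$. Then $o$ is heavy, and $m>\Delta$ because $d\ge\Delta$. Put $\phi=\min\{m-\Delta,\,2\sqrt c\}/c\in[0,1]$. We will show that
\begin{equation}\label{eq:goal}
\Pr[o]\ge\phi\Pr[\bot].
\end{equation}
This implies \eqref{eq:loss}, because
\[
\frac1m+\phi\ \ge\ \min\Bigl\{\frac1m+\frac mc-\frac\Delta c,\ \frac2{\sqrt c}\Bigr\}\ \ge\ \frac{2-5\eta}{\sqrt c}=\frac1d .
\]

Let $z$ be the number of heavy elements of $P$. If $z>c^3$, then Step 1 alone gives $\Pr[\bot]\le\ee^{-c}\le1/b\le\Pr[o]$, and \eqref{eq:goal} holds. Assume from now on that $z\le c^3$. By symmetry among the heavy elements, Step 1 returns $o$ with probability
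\begin{equation}\label{eq:step1}
\frac{1-(1-z/b)^{c^{10}}}{z}\ge\frac{1-\ee^{-z/c^2}}{z}\ge\frac1{2c^3},
\end{equation}
where the last inequality holds because the middle expression decreases in $z$. Steps 2--4 are independent of Step 1, so we analyze them as if they were always reached.

Let $Y_x$ be a uniformly random $x$-subset of the light elements. For $0\le x\le L$ and heavy $a$, define
\[
h(x)=\E g(Y_x),\qquad h_a(x)=\E g(Y_x+a).
\]
Then $h_a(0)=g(a)$, and $h_a\ge h$ by monotonicity.

\begin{lemma}\label{lem:conc}
The functions $h$ and $h_a$ are concave. Each of $g(Y_x)$ and $g(Y_x+a)$ differs from its mean by more than $D$ with probability at most $2\exp(-c^{1/12}/4)$.
\end{lemma}
\begin{proof}
Let $\psi$ be $g$ or $g(\cdot+a)$. Write $Y_x=\{y_1,\dots,y_x\}$ for a random ordering of the light elements. By submodularity and exchangeability,
\[
\E\psi(y_{x+1}\mid Y_x)\le\E\psi(y_{x+1}\mid Y_{x-1})=\E\psi(y_x\mid Y_{x-1}),
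\]
which is concavity.

Every marginal gain of a light element under $\psi$ lies in $[0,1]$. So replacing one light element by another changes $\psi$ by at most $1$. Reveal $y_1,\dots,y_x$ in turn. Couple the continuations after two possible values of $y_i$ by transposing those two values. The resulting sets are equal or differ by one replacement. Hence the Doob martingale of $\psi(Y_x)$ has increments of absolute value at most $1$. Azuma's inequality bounds the probability by $2\exp(-D^2/(2L))$, and $L\le2c^{7/12}$.
\end{proof}

Let $\mathcal G$ be the event that all of the following hold.
\begin{enumerate}
\item[(i)] The chain contains only light elements, and $|u_j-h(j)|\le D$ for all $j$.
\item[(ii)] There are at most $(1+5\eta)b/c$ groups.
\item[(iii)] No group contains two heavy elements.
\item[(iv)] Each group $G$ without a heavy element has $g(G)\le h(|G|)+D$. Each group $G$ with exactly one heavy element $a$ has $g(G)\ge h_a(|G|-1)-D$.
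\end{enumerate}

\begin{lemma}\label{lem:good}
The probability $\xi$ that $\mathcal G$ fails is at most $1/(4c^3)$.
\end{lemma}
\begin{proof}
The chain contains a heavy element with probability at most $Lz/b$. Given that it does not, its prefixes are distributed as the sets $Y_j$, and Lemma \ref{lem:conc} applies to them. A light chain does not cause Step 2 to return. Condition on such a chain.

The number of groups is at most a sum of $b$ independent variables in $[0,1]$: an element contributes $1/x_j$ if it has label $j$, and $0$ if it has no label. By \eqref{eq:mu}, the mean of this sum is at most $\frac{1+2\eta}{1-\eta}\cdot\frac bc\le(1+4\eta)\frac bc$. By Hoeffding's inequality, (ii) fails with probability at most $\exp(-2\eta^2b/c^2)$.

The distribution of the groups is invariant under permutations of $P$. So two given elements share a group with probability at most $L/(b-1)$, and (iii) fails with probability at most $z^2L/(b-1)$.

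Given the number of elements of each label, each group is a uniformly random subset of $P$ of its size. Given also its heavy members, its light members form a uniformly random set of light elements of the remaining size. So Lemma \ref{lem:conc} applies to each of the at most $b$ groups in (iv). Altogether,
\[
\xi\le\frac{Lz}b+\ee^{-2\eta^2b/c^2}+\frac{z^2L}{b-1}+2(L+b)\,\ee^{-c^{1/12}/4}=O(c^{-5}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:find}
On $\mathcal G$, Step 4 queries every exposed element individually.
\end{lemma}
\begin{proof}
By (i), $h+D$ is a concave majorant of $j\mapsto u_j$, and $H(j)\ge u_j\ge h(j)-D$. So $|H-h|\le D$. By (iv), a group of light elements is then not suspicious. Hence at most $z\le c^3$ groups are suspicious, and with (i) and (ii) no early return occurs.

Let $a$ be exposed, with label $j$. If $a$ is left over, it is queried. Otherwise, by (iii), it is the only heavy element of a group $G$ of size $x=x_j$. Let $\nu=(x-1)/j\in[0,1-\eta]$. Then
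\begin{align*}
h_a(x-1)&\overset{(a)}{\ge}(1-\nu)g(a)+\nu h(j)\\
&\overset{(b)}{\ge}(1-\nu)(I_{j-1}+\Delta)+\nu(I_{j-1}+\sigma_jj-D)\\
&\ge I_{j-1}+\sigma_j(x-1)+\eta\Delta-D\\
&\overset{(c)}{\ge}H(x)-1+4D.
\end{align*}
Here (a) uses concavity of $h_a$ and $h_a\ge h$. Inequality (b) uses that $a$ is exposed, that $h\ge H-D$, and the equality in \eqref{eq:tangent}. Inequality (c) uses \eqref{eq:tangent}, $\sigma_j\le1$ and $\eta\Delta=5D$. By (iv), $g(G)\ge H(x)+3D-1>H(x)+2D$, so $G$ is suspicious.
\end{proof}

Now condition on any chain for which Step 2 does not return. Let $j\le L$ be the largest index with $I_{j-1}\le m-\Delta$; it exists because $I_0=0$. The element $o$ is exposed exactly when it has a label at most $j$, which happens with probability $I_j/c$. Either $I_j>m-\Delta$, or $j=L$ and $I_j\ge2\sqrt c$. So $o$ is exposed with probability at least $\phi$. Given the chain, different elements are exposed independently.

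Let $\mathcal E_0$ be the event that Step 2 does not return and no element is exposed. Let $\mathcal E_1$ be the event that Step 2 does not return and $o$ is the only exposed element. The previous paragraph gives $\Pr[\mathcal E_1]\ge\phi\Pr[\mathcal E_0]$. Let $\pi$ be the probability that Step 1 finds no heavy element. By Lemma \ref{lem:find} and \eqref{eq:step1},
\[
\Pr[\bot]\le\pi\bigl(\Pr[\mathcal E_0]+\xi\bigr),\qquad
\Pr[o]\ge\frac1{2c^3}+\pi\bigl(\Pr[\mathcal E_1]-\xi\bigr).
\]
Hence $\Pr[o]-\phi\Pr[\bot]\ge1/(2c^3)-2\xi\ge0$ by Lemma \ref{lem:good}. This is \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rand}]
Apply Theorem \ref{thm:ps} to the calibrated test with $\eps=\eta$. The expected ratio is at least $(1-2\eta)/(1+\sqrt d)^2=(2-O(\eta))/\sqrt c$. The number of queries is at most $(1+7\eta)n/c+c^{O(1)}k\log2k$, and the memory is $c^{O(1)}k\log2k$. Finally, run this algorithm with $\lceil(1+7\eta)c\rceil$ in place of $c$. The leading term becomes at most $n/c$, and the ratio changes by a factor $1-O(\eta)$.
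\end{proof}

\section{The \textsc{WindowStream} Algorithm for a Cardinality Constraint}\label{sec:card}

For small $k$, the additive term of Theorem \ref{thm:det} already fits in the budget $\lceil n/c\rceil+c$. For larger $k$ we use \textsc{WindowStream} (Alg.~\ref{alg:ws}), a variant of the algorithms of \citet{Kuhnle}. From that work it takes the rule of accepting a block when the value grows by a fixed factor, and of keeping only recent blocks. The changes are that the factor is tuned to $c$ and $k$, and that a cyclic rounding step uses the part of the capacity $k$ that whole blocks cannot fill. We identify a list of blocks with its union.

\begin{algorithm}[t]
\caption{A single-pass algorithm for SMCC with $\lceil n/c\rceil+c$ queries.}\label{alg:ws}
\begin{algorithmic}[1]
\Procedure{WindowStream}{$f,k,c,\beta,\eps$}
\State $t\gets\lfloor k/c\rfloor$, $r\gets k-tc$, $\ell\gets t+1+\lceil\log_{1+\beta}((k+2)/\eps)\rceil$
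\State $A\gets$ empty list, $v\gets0$
\For{each block $C$ of $c$ consecutive elements (the last may be shorter)}
\State $u\gets f(A\cup C)$
\If{$u>(1+\beta)v$}
\State $v\gets u$; append $C$ to $A$; keep only the $\ell$ newest blocks of $A$
\EndIf
\EndFor
\State $T\gets$ the $t$ newest blocks, $C'\gets$ the next newest block \Comment{missing blocks are empty}
\State place $C'$ on a cycle of $c$ positions, some possibly empty
\State \textbf{return} the best of the $c$ sets $T\cup B$, where $B$ is an arc of $r$ consecutive positions
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ws}
Let $\beta>0$, $0<\eps\le1/2$, $t=\lfloor k/c\rfloor$ and $s=k/c-t$. \textsc{WindowStream} makes at most $\lceil n/c\rceil+c$ queries, stores at most $(\ell+1)c$ elements, and has ratio at least
\[
(1-\eps)\,\frac{\psi(\beta)}{1+k\beta},\qquad\text{where}\quad\psi(\beta)=1-\frac{1+(1-s)\beta}{(1+\beta)^{t+1}}.
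\]
\end{theorem}

\begin{proof}
There is one query per block and one per arc, and only $A$ and $C$ are stored.

Let $C_1,\dots,C_m$ be the accepted blocks. Let $C_j=\emptyset$ for $j\le0$, and write $C_{[i,j]}=C_i\cup\dots\cup C_j$. After $j$ acceptances, $A=C_{[j-\ell+1,j]}$ and $v$ equals $v_j=f(C_{[j-\ell,j]})$. The acceptance rule gives $v_{j-i}\le(1+\beta)^{-i}v_j$ for all $i\ge0$. For $0\le i\le\ell$, subadditivity and monotonicity give
\begin{equation}\label{eq:suffix}
f(C_{[j-i+1,j]})\ge v_j-f(C_{[j-\ell,j-i]})\ge v_j-v_{j-i}\ge\bigl(1-(1+\beta)^{-i}\bigr)v_j .
\end{equation}

First we bound $\opt$. Let $\gamma=(1+\beta)^{-\ell}\le\eps/(k+2)$. By \eqref{eq:suffix} with $i=\ell$, we always have $f(A)\ge(1-\gamma)v$. So each element $o$ of a rejected block satisfies $f(o\mid C_{[1,m]})\le(\beta+\gamma)v_m$. Also
\[
f(C_{[1,m]})\le\sum_{i\ge0}v_{m-i(\ell+1)}\le\frac{v_m}{1-\gamma}\le(1+2\gamma)v_m .
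\]
Therefore $\opt\le(1+2\gamma+k\beta+k\gamma)v_m\le(1+\eps)(1+k\beta)v_m$.

Next we bound the output. Order $C'$, and assign to each of its elements its gain with respect to $T$ and the earlier elements. These gains sum to $f(C'\mid T)$. By submodularity, $f(B\mid T)$ is at least the sum of the gains assigned to $B$. Each element lies in exactly $r=sc$ of the $c$ arcs. So the best arc gives value at least $(1-s)f(T)+sf(T\cup C')$. By \eqref{eq:suffix} with $j=m$ and $i\in\{t,t+1\}$, this is at least $\psi(\beta)v_m$. The output has at most $tc+r=k$ elements.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:card}]
Let $\kappa=\min\{c,k\}$ and $\beta_1=\sqrt\kappa/k$. We claim that
\begin{equation}\label{eq:explicit}
\frac{\psi(\beta_1)}{1+k\beta_1}\ge\frac1{c\,(1+\kappa^{-1/2})^2}.
\end{equation}
If $k<c$, then $t=0$ and $\psi(\beta_1)=(k/c)/(1+\sqrt k)$, so \eqref{eq:explicit} holds with equality. If $k\ge c$, then $t\ge1$ and $(t+s)(1-s)\le t\le\binom{t+1}2$. The binomial theorem then gives, for all $\beta>0$,
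\[
\bigl(1+(t+s)\beta\bigr)\bigl(1+(1-s)\beta\bigr)\le(1+\beta)^{t+1}.
\]
Since $(t+s)\beta_1=1/\sqrt c$, it follows that $\psi(\beta_1)\ge1/(1+\sqrt c)$. Also $1+k\beta_1=1+\sqrt c$, so \eqref{eq:explicit} holds.

Let $\alpha$ maximize $(1-\ee^{-\alpha})/(1+c\alpha)$, and let $\beta_2=\alpha c/k$. As $k\to\infty$, the quantity $\psi(\beta_2)/(1+k\beta_2)$ tends to this maximum. The derivative of the maximized function at $1$ has the sign of $1+2c-c\,\ee$, which is nonzero. So the maximum exceeds the value $(1-1/\ee)/(c+1)$ taken at $1$.

Let $c_0$ be a sufficiently large absolute constant. The algorithm has two cases.

If $c\ge c_0$ and $k\le c^{1/3}$, apply Theorem \ref{thm:det} with accuracy $\eps'=c^{-1/2}$ and parameter $c'=\lceil(1+\eps')c\rceil$. The number of queries is at most $n/c+O(c^{5/6}\log^2c)\le n/c+c$. The ratio is $(1-O(c^{-1/2}))/c$, which exceeds the right side of \eqref{eq:explicit} because $\kappa^{-1/2}\ge c^{-1/6}$. For fixed $c$, the memory and the time per batch are constant.

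Otherwise, run \textsc{WindowStream} with accuracy $\min\{\eps,1/c,1/k\}$, using whichever of $\beta_1,\beta_2$ has the larger guarantee. The explicit bound follows from \eqref{eq:explicit}. So does the bound $(1-O(c^{-1/6}))/c$, since $c<c_0$ or $\kappa\ge c^{1/3}$. The limit as $k\to\infty$ follows from the choice of $\beta_2$. For fixed $c$ and $\eps$, we have $\ell=O(k\log2k)$, and the time is $O(n)$.
\end{proof}

\section{Conclusions}

With about $n/c$ value queries, one pass attains the asymptotically optimal ratios over matroids: $1/c$ for deterministic algorithms and $2/\sqrt c$ for randomized ones. Several questions remain open. The lower-order terms are not determined, so the optimal ratio at a fixed small $c$ is not settled here. The calibrated test needs very large $c$, and the simple test is the one to use at moderate budgets. For general matroids, we do not know whether the additive $O_c(k\log2k)$ queries are necessary. Finally, the bound $2/\sqrt c$ is a worst case over matroids of a given rank; we do not claim that it is optimal for cardinality constraints with large $k$.

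\end{document}
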